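# On approximation in $L_1$ with wave packets and framelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best $m$-term approximation in $L_p(\mathbb R^d)$, $0<p\le1$, with wave packets of mean zero, generated by finite filters from a compactly supported refinable function of class $C^s$ and integral one. The approximation classes of all orders $\alpha<s/d$ are characterized in two cases. The first is that of sufficiently oversampled systems whose filters do not vanish on a common line through the origin. The second is that of framelet systems with compactly supported Hölder continuous duals, oversampled or not. It includes the continuous Daubechies wavelets.

For $p<1$ the classes are essentially Besov spaces. For $p=1$ they form a different scale, the same for all these systems, which we describe by a soft thresholding recursion applied to local polynomial approximants. As applications, we show that the $L_1$ classes have no equivalent quasi-norm that is monotone in the wavelet coefficients, and we exhibit a spline wavelet basis whose $L_1$ classes are strictly enlarged by oversampling.

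## 1. Introduction

Most wavelets and wavelet frames are obtained by filtering a refinable function. Throughout this paper $\phi\in C^s(\mathbb R^d)$, $s>0$, is compactly supported, $\int\phi=1$, and

$$\hat\phi(2\xi)=h^0(\xi)\hat\phi(\xi),\qquad \hat\psi^i(2\xi)=h^i(\xi)\hat\phi(\xi),\quad i=1,\dots,L, \tag{1.1}$$

where the filters $h^i(\xi)=\sum_k h^i_ke^{-ik\cdot\xi}$ are trigonometric polynomials with real coefficients. Following Borup and Nielsen [3], we call the members of $\Psi=\{\psi^1,\dots,\psi^L\}$ wave packets and consider the dictionaries

$$X_K(\Psi)=\{\psi(2^j\cdot-k/2^K):\ \psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^d\},\qquad K\ge0.$$

The system is oversampled when $K>0$. We work with real-valued functions.

For a dictionary $X$ in a quasi-Banach space $Z$, let $\Sigma_m(X)$ be the set of linear combinations of at most $m$ elements of $X$, and let $\sigma_m(f,X)_Z$ be the distance from $f$ to $\Sigma_m(X)$. The approximation class $\mathcal A^\alpha_q(Z,X)$ is defined by the quasi-norm

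$$\|f\|_{\mathcal A^\alpha_q(Z,X)}=\Big(\sum_{m\ge1}\big(m^\alpha\sigma_{m-1}(f,X)_Z\big)^q\frac1m\Big)^{1/q},$$

with a supremum if $q=\infty$. One would like to describe these classes without reference to the dictionary.

For $Z=L_p$, $1<p<\infty$, the answer is given by Besov spaces and their interpolation spaces. For wavelet bases this goes back to DeVore, Jawerth and Popov [12]; see also [10, 15, 22]. It was extended to framelets in [17, 2] and to oversampled wave packets in [3], on the basis of Jia's Bernstein inequality [19]. For $p\le1$, the corresponding theorems either use the dilates and shifts of $\phi$ itself [12] or measure the error in a Hardy space [6, 21]. Neither applies to wavelets in $L_1$, the norm advocated for image compression in [11]. For discrete signals, Guha and Harb [18] give algorithms for wavelet approximation in $\ell_1$, but they do not consider approximation classes.

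The exponent $p=1$ is special for a simple reason. For a suitable bump $\Phi$ of integral one, consecutive dilates $2^{jd}\Phi(2^j\cdot)$ differ by a bounded number of wavelets, and their $L_p$ norms are proportional to $2^{jd(1-1/p)}$. Wavelets can therefore dispose of a bump by spreading it out if $p>1$, and by concentrating it if $p<1$. In $L_1$ neither helps. The mass has to be carried, scale by scale, until it meets mass of the opposite sign.

The main result of this paper turns this observation into an exact characterization. We define spaces $\mathcal Y^\alpha_q$, using only local polynomial approximation and an explicit recursion, and prove that for wave packets of mean zero

$$\mathcal A^\alpha_q\big(L_1,X_K(\Psi)\big)=\mathcal Y^\alpha_q,\qquad 0<\alpha<s/d,\quad 0<q\le\infty. \tag{1.2}$$

This holds for all large $K$ if and only if $h^1,\dots,h^L$ do not vanish on a common line through the origin. It holds for every $K\ge0$ for framelet systems with compactly supported Hölder continuous duals. Under the same hypotheses the classes for $0<p<1$ are essentially Besov spaces. We assume no linear independence of the shifts of $\phi$ and no vanishing moments beyond the first. The precise statement is Theorem 4.2. We know of no published characterization of this kind in $L_1$, even for a single orthonormal basis of continuous wavelets.

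The spaces are introduced in Section 2. Their definition moves mass from fine to coarse scales, and may be compared with the algorithm of Dahmen and Petrushev [8] for the uniform norm, which pushes errors in the opposite direction. The Jackson inequalities are proved in Section 3. Section 4 contains the Bernstein inequality, the main theorem and the two applications.

## 2. Smoothness spaces and the balance of mass

We write $D_j$ for the set of cubes $I=2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$, and $D=\bigcup_jD_j$. For such a cube put
$$x_I=2^{-j}k,\qquad \ell(I)=2^{-j},\qquad I^*=x_I+\ell(I)[-2,2]^d.$$
For a function $\zeta$ we set $\zeta_I=\zeta(2^j\cdot-k)$, while superscripts index general families of functions. Distances and balls refer to the maximum norm.

Let $r$ be the integer with $r<s\le r+1$. The space $C^s$ consists of the functions with bounded derivatives up to order $r$, those of order $r$ being Hölder continuous with exponent $s-r$. We fix

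$$0<p\le1,\qquad 0<\alpha<\frac sd,\qquad 0<q\le\infty,\qquad \frac1\tau=\alpha+\frac1p,\qquad \frac1\rho=\frac sd+\frac1p,$$

so that $\rho<\tau<p$. Constants in $\lesssim$ may depend on these parameters and on the dictionary.

We recall some standard facts; see [13, Ch. 7] and [1, Ch. 7]. Approximation classes are complete, and every $z\in\mathcal A^\alpha_q(Z,X)$ can be written as

$$z=\sum_{n\ge0}z_n,\qquad z_n\in\Sigma_{2^{n+1}}(X),\qquad \big\|(2^{n\alpha}\|z_n\|_Z)_n\big\|_{\ell_q}\lesssim\|z\|_{\mathcal A^\alpha_q}. \tag{2.1}$$

For the unit vectors in $\ell_p$, the class $\mathcal A^\alpha_q$ is the Lorentz space $\ell_{\tau,q}$. If $Z$ is a Banach space and $e(z,\lambda)=\inf_{m\ge0}(\sigma_m(z,X)_Z+\lambda m)$, then [1, Theorem 7.1.7] gives

$$\|z\|_{\mathcal A^\alpha_q}\asymp\big\|\lambda\,(e(z,\lambda)/\lambda)^{1+\alpha}\big\|_{L_q((0,\infty),\,d\lambda/\lambda)}. \tag{2.2}$$

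**Lemma 2.1.** *Let $Z$ be $L_p$ or $\ell_p$, and let $z=\sum_{n\ge0}z_n$. Suppose that for some $C\in\mathbb N$ and $\eta>0$ we have $\sigma_{Ck2^n}(z_n,X)_Z\le C2^{-\eta k}\varepsilon_n$ for all integers $k,n\ge0$. Then $\|z\|_{\mathcal A^\alpha_q(Z,X)}\lesssim\|(2^{n\alpha}\varepsilon_n)\|_{\ell_q}$.*

*Proof.* Fix an integer $\kappa>\alpha/\eta$. Given $N$, approximate each $z_n$, $n\le N$, using $k=\kappa(N-n)$. This takes $O(2^N)$ terms in all, and the $p$-th power of the error is at most a constant times
$$\sum_{n\le N}\big(2^{-\kappa\eta(N-n)}\varepsilon_n\big)^p+\sum_{n>N}\varepsilon_n^p.$$
The discrete Hardy inequalities finish the proof. □

For $f\in L_p$, let $P_If$ be any best approximation to $f$ in $L_\rho(I^*)$ by polynomials of degree at most $r$. Put

$$\omega_I(f)=|I|^{1/p-1/\rho}\|f-P_If\|_{L_\rho(I^*)},\qquad \mathcal B^\alpha_q(L_p)=\{f\in L_p:\ \omega(f)\in\ell_{\tau,q}(D)\},$$

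with quasi-norm $\|\omega(f)\|_{\tau,q}$. These are essentially Besov spaces; see Remark 2.4.

Let $\theta(x)=\prod_{i=1}^d(1-|x_i|)_+$ be the hat function. For a sequence $v$ on $D$ define

$$(\Pi v)_I=\sum_{J\in D_{j+1}}\theta_I(x_J)v_J\quad(I\in D_j),\qquad \operatorname{div}v=v-\Pi v.$$

Since $\sum_{I\in D_j}\theta_I=1$, the operator $\Pi$ distributes each entry among at most $2^d$ cubes of the next coarser level and preserves the sum. We also have $\theta_I=\sum_{J\in D_{j+1}}\theta_I(x_J)\theta_J$ for $I\in D_j$. Hence, for $\beta\in\ell_1(D)$,

$$\operatorname{div}U\beta=\beta,\qquad\text{where}\quad (U\beta)_I=\sum_{\ell(Q)\le\ell(I)}\theta_I(x_Q)\beta_Q. \tag{2.3}$$

Given $c\in\ell_1(D)$ and $\lambda>0$, define $u=u(c,\lambda)$ from fine to coarse levels by

$$u_I=\operatorname{soft}_\lambda\big(c_I+(\Pi u)_I\big),\qquad \operatorname{soft}_\lambda(t)=\operatorname{sign}(t)\,(|t|-\lambda)_+. \tag{2.4}$$

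The recursion starts with $u=0$ on all sufficiently fine levels, where $|c_I|\le\lambda$. Thus mass travels upwards, loses up to $\lambda$ at each cube, and cancels when it meets mass of the opposite sign. Let $N(c,\lambda)$ be the number of cubes with $u_I\ne0$.

**Definition 2.2.** Let $p=1$. For $f\in\mathcal B^\alpha_q(L_1)$ put
$$\mu_I(f)=\int\theta_I\,P_If,\qquad c(f)=\Pi\mu(f)-\mu(f).$$
The space $\mathcal Y^\alpha_q$ consists of those $f\in\mathcal B^\alpha_q(L_1)$ for which

$$\|f\|_{\mathcal Y^\alpha_q}=\|\omega(f)\|_{\tau,q}+\big\|\lambda\,N(c(f),\lambda)^{1/\tau}\big\|_{L_q(d\lambda/\lambda)}<\infty.$$

The next proposition shows in particular that $c(f)\in\ell_{\tau,q}\subset\ell_1$, so the definition makes sense. An *atom* for $Q$ is a function $a^Q=|Q|^{-1/p}A_Q$ with $\|A\|_{C^s}\le1$ and $\operatorname{supp}A\subset[-R,R]^d$. Here $R\ge2$ is any fixed constant.

**Proposition 2.3.** (i) *Every $f\in\mathcal B^\alpha_q(L_p)$ is a sum $\sum_Q b_Qa^Q$ of multiples of atoms, with $\|b\|_{\tau,q}\lesssim\|\omega(f)\|_{\tau,q}$.*

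(ii) *If $f=\sum_Q b_Qa^Q$ with $b\in\ell_{\tau,q}$, then $\|\omega(f)\|_{\tau,q}\lesssim\|b\|_{\tau,q}$. If moreover $p=1$, then the masses $\beta_Q=b_Q\int a^Q$ satisfy*
$$c(f)=\beta+\operatorname{div}v\quad\text{for some } v \text{ with }\ \|v\|_{\tau,q}\lesssim\|b\|_{\tau,q}.$$

(iii) *Let $\Phi$ be a finite linear combination of integer shifts of $\phi$ with $\int\Phi=1$. Then* (i) *holds with $a^Q$ replaced by $\Phi^Q=|Q|^{-1/p}\Phi_Q$.*

*Proof.* (i) We follow the method of [14]. Take $\zeta\in C^\infty$, supported in $[-1,1]^d$, with $\sum_k\zeta(\cdot-k)=1$, and put $T_j=\sum_{I\in D_j}\zeta_IP_If$. Then
$$T_{j+1}-T_j=\sum_{I\in D_j}\ \sum_{J\in D_{j+1}}\zeta_I\zeta_J\,(P_Jf-P_If).$$
If $\zeta_I\zeta_J\ne0$, then $I^*\cap J^*$ contains a cube of side $\ell(I)$. Equivalence of quasi-norms on polynomials gives
$$\|P_Jf-P_If\|_{L_\infty(I^*)}\lesssim|I|^{-1/p}(\omega_I+\omega_J).$$
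So the inner sum is $b_Ia^I$, where $b$ has the required bound. The series $\sum b_Ia^I$ converges in $L_p$ because $\ell_{\tau,q}\subset\ell_p$.

To identify its sum, note that $\|T_j\|_\infty\lesssim2^{jd/p}\|f\|_p\to0$ as $j\to-\infty$. For a fixed ball $B$, Hölder's inequality gives $\|f-T_j\|_{L_\rho(B)}\le C_B(\sum_{I\in D_j}\omega_I^p)^{1/p}\to0$ as $j\to\infty$.

(ii) Fix $I$, and write $Q\sim I$ if $x_Q+\ell(Q)[-R,R]^d$ meets $I^*$. On $I^*$ split $f=f'+f''$, where $f'$ contains the terms with $Q\sim I$ and $\ell(Q)>\ell(I)$. Let $T$ be the sum of the Taylor polynomials of degree $r$ of these terms at $x_I$. Then
$$|I|^{1/p}\|f'-T\|_{L_\infty(I^*)}\lesssim A_I:=\sum_{Q\sim I,\ \ell(Q)>\ell(I)}\Big(\frac{|I|}{|Q|}\Big)^{1/\rho}|b_Q|,$$
$$|I|^{1/p-1/\rho}\|f''\|_{L_\rho(I^*)}\lesssim B_I:=\Big(\sum_{Q\sim I,\ \ell(Q)\le\ell(I)}\Big(\frac{|Q|}{|I|}\Big)^{1-\rho/p}|b_Q|^\rho\Big)^{1/\rho}.$$
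Since $P_If$ is a best approximation, it follows that
$$\omega_I(f)+|I|^{1/p}\|f'-P_If\|_{L_\infty(I^*)}\lesssim A_I+B_I. \tag{2.5}$$

A cube is related by $\sim$ to $O(1)$ cubes that are $n$ levels coarser and to $O(2^{nd})$ cubes that are $n$ levels finer. Hence $|b|\mapsto A$ is bounded on $\ell_t$ for $\rho<t\le1$. The part of the linear map $|b|^\rho\mapsto B^\rho$ with level difference $n$ has norm $O(2^{-nd(1/t-\rho/p)})$ on $\ell_t$, $t\ge1$. So this map is bounded for $1\le t<p/\rho$. By real interpolation, $\|A\|_{\tau,q}+\|B\|_{\tau,q}\lesssim\|b\|_{\tau,q}$.

Now let $p=1$ and $M_I=\int f\theta_I$, so that $\operatorname{div}M=0$. By (2.3), the sequence $v=M-\mu(f)-U\beta$ satisfies $\operatorname{div}v=c(f)-\beta$. Moreover,
$$v_I=\int(f'-P_If)\theta_I+\sum_{\ell(Q)\le\ell(I)}b_Q\int a^Q\big(\theta_I-\theta_I(x_Q)\big).$$
The first term is controlled by (2.5). The second is at most a constant times
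$$\sum_{Q\sim I,\ \ell(Q)\le\ell(I)}\frac{\ell(Q)}{\ell(I)}\,|b_Q|.$$
This expression defines a bounded operator on every $\ell_t$, $t\le1$, and hence on $\ell_{\tau,q}$.

(iii) We use an iteration of the kind found in [16]. A compactly supported refinable function in $C^r$ with nonzero integral satisfies the Strang–Fix conditions $\partial^\nu\hat\phi(2\pi k)=0$ for $|\nu|\le r$ and $k\ne0$; see [20]. So does $\Phi$. Hence some finite combination $\Phi'$ of its integer shifts satisfies $\sum_kP(k)\Phi'(\cdot-k)=P$ for all polynomials $P$ of degree at most $r$.

Let $a$ be an atom for the unit cube, let $J\ge1$, and put
$$E=a(2^{-J}\cdot)-\sum_ka(2^{-J}k)\Phi'(\cdot-k).$$
On any ball of fixed radius, $a(2^{-J}\cdot)$ differs from a Taylor polynomial by a function of $C^s$ norm $O(2^{-Js})$. Thus $\|E\|_{C^s}\lesssim2^{-Js}$. Multiplying $E(2^J\cdot)$ by the functions $\zeta_Q$, $Q\in D_J$, splits it into $O(2^{Jd})$ atoms with coefficients $O(2^{-Jd/\rho})$.

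After rescaling, apply this to every atom in (i). Each new cube receives $O(1)$ contributions, so we obtain $f=\sum b'_Q\Phi^Q+\sum b''_Q\tilde a^Q$, with new atoms $\tilde a^Q$ and
$$\|b'\|_{\tau,q}\le C_J\|b\|_{\tau,q},\qquad \|b''\|_{\tau,q}\le C2^{Jd(1/\tau-1/\rho)}\|b\|_{\tau,q}.$$
Here $C$ does not depend on $J$. Choose $J$ so that $C2^{Jd(1/\tau-1/\rho)}\le1/2$, and iterate. □

*Remark 2.4.* If $q=\tau$, the proofs of (i) and of the first part of (ii) remain valid when $\rho$ is replaced by $\tau$ in the definition of $\omega_I$. By Whitney's theorem (see [14]), $\mathcal B^\alpha_\tau(L_p)$ therefore consists of the $f\in L_p$ with finite Besov seminorm $|f|_{B^{d\alpha}_\tau(L_\tau)}$, defined by the modulus of smoothness of order $r+1$.

For the rest of this section $p=1$. Let $\delta^I$ be the unit vectors, and put
$$\Delta=\{\operatorname{div}\delta^I:I\in D\},\qquad \mathcal H=\mathcal A^\alpha_q(\ell_1(D),\Delta).$$
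Since $\operatorname{div}$ is bounded on $\ell_1$, it maps $\ell_{\tau,q}$ boundedly into $\mathcal H$. We now show that the recursion (2.4) computes the quasi-norm of $\mathcal H$. The idea is that an order preserving map which conserves mass is an $\ell_1$ contraction [7].

**Proposition 2.5.** *For $c\in\ell_1(D)$,*
$$\|c\|_{\mathcal H}\asymp\|c\|_{\tau,q}+\big\|\lambda\,N(c,\lambda)^{1/\tau}\big\|_{L_q(d\lambda/\lambda)}.$$

*Proof.* Fix $\lambda$. The functionals in (2.2) for $\Delta$ and for the unit vectors are, respectively,
$$e=\inf_v\big(\|c-\operatorname{div}v\|_1+\lambda\,\#\operatorname{supp}v\big),\qquad e_0=\sum_I\min(|c_I|,\lambda).$$
It suffices to prove $e\asymp e_0+\lambda N$, where $N=N(c,\lambda)$. Clearly $e_0\le(1+2^d)e$.

Let $u$ be given by (2.4), and put $w=c-\operatorname{div}u$. Then $|w_I|\le\lambda$ and $u_Iw_I\ge0$ for all $I$, and $|w_I|=\lambda$ when $u_I\ne0$. Given a finitely supported $v$, put $g=c-\operatorname{div}v$ and $y=u-v$. Then
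$$y+w=g+\Pi y.$$
If $v_I=0$, then $|y_I|+|w_I|=|y_I+w_I|$. In every case $|y_I|+|w_I|\le|y_I+w_I|+2\lambda$. Summing over $D_j$ gives
$$\|y\|_{\ell_1(D_j)}+\|w\|_{\ell_1(D_j)}\le\|y\|_{\ell_1(D_{j+1})}+\|g\|_{\ell_1(D_j)}+2\lambda\,\#(D_j\cap\operatorname{supp}v).$$
Since $y$ vanishes on all fine levels, summation over $j$ yields
$$\lambda N\le\|w\|_1\le\|g\|_1+2\lambda\,\#\operatorname{supp}v.$$
Hence $\lambda N\le2e$, and in particular $u$ has finite support.

Finally, outside $\operatorname{supp}u\cup\operatorname{supp}\Pi u$ we have $w_I=c_I$ and $|c_I|\le\lambda$. The choice $v=u$ gives $e\le\|w\|_1+\lambda N\le e_0+(2+2^d)\lambda N$. □

Combining the two propositions, we see that for *every* atomic decomposition $f=\sum b_Qa^Q$ with $b\in\ell_{\tau,q}$ and masses $\beta$,

$$\|f\|_{\mathcal Y^\alpha_q}+\|b\|_{\tau,q}\asymp\|\beta\|_{\mathcal H}+\|b\|_{\tau,q}. \tag{2.6}$$

## 3. Jackson inequalities for wave packets and framelets

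In this section we isolate the property of a dictionary that allows it to move mass without loss. We verify it for two families of systems and deduce the Jackson inequalities.

Let $\phi_*$ be a finite linear combination of integer shifts of $\phi$, and let $\gamma$ be compactly supported and Hölder continuous. Put
$$G_{j,x}=\sum_k\gamma(2^jx-k)\,2^{jd}\phi_*(2^j\cdot-k),\qquad j\in\mathbb Z,\ x\in\mathbb R^d.$$

**Definition 3.1.** A dictionary $X$ *transports mass* if there are $\phi_*$ and $\gamma$ as above, with $\int G_{0,0}=1$, and a finite set of functions $\Xi$ such that:

- $g_I\in X$ for all $g\in\Xi$ and $I\in D$;
- $G_{1,x}-G_{0,x}\in\operatorname{span}\Xi$ for all $x\in[0,1)^d$.

By rescaling, this implies

$$G_{j+1,x}-G_{j,x}\in\operatorname{span}\{g_I:g\in\Xi\},\qquad x\in I\in D_j. \tag{3.1}$$

We say that $\Psi$ generates a *framelet system with Hölder duals* if there are compactly supported Hölder continuous functions $\tilde\phi,\tilde\psi^i$ with $\sum_k\tilde\phi(k)=1$ and

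$$\sum_k2^d\tilde\phi(2x-k)\phi(2y-k)-\sum_k\tilde\phi(x-k)\phi(y-k)=\sum_{i,k}\tilde\psi^i(x-k)\psi^i(y-k). \tag{3.2}$$

This is the usual perfect reconstruction identity. It holds for the compactly supported orthonormal wavelets associated with $\phi$, and for biorthogonal ones with compactly supported Hölder continuous duals. It also holds for the tight frames given by the unitary and oblique extension principles [9] with trigonometric polynomial data. There $\tilde\psi^i=\psi^i$, and $\tilde\phi$ has Fourier transform $\Theta\hat\phi$, where $\Theta$ is the fundamental function.

Taking $\phi_*=\phi$ and $\gamma=\tilde\phi$, we see from (3.2) that *for a framelet system with Hölder duals, $X_K(\Psi)$ transports mass for every $K\ge0$.* For general wave packets we have the following result.

**Proposition 3.2.** *Suppose that the $\psi^i$ have mean zero and that $h^1,\dots,h^L$ do not all vanish on a line through the origin of $\mathbb R^d$. Then there is a $K_0$ such that $X_K(\Psi)$ transports mass for all $K\ge K_0$.*

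*Proof.* Let $\mathcal W$ be the complex linear span of $\bigcup_KX_K(\Psi)$. It is invariant under dyadic dilations and integer shifts. For a Laurent polynomial $P=\sum p_kz^k$ in $d$ variables, put $\phi[P]=\sum p_k\phi(\cdot-k)$. Then
$$\mathfrak a=\{P:\phi[P]\in\mathcal W\}$$
is an ideal. It contains the symbols $H^i(z)=\sum_kh^i_kz^k$ for $i\ge1$.

Write $z^2=(z_1^2,\dots,z_d^2)$ and $P^\sharp(z)=P(z^2)H^0(z)$. Refinability gives $\phi[P]=2^d\phi[P^\sharp](2\cdot)$, so
$$P\in\mathfrak a\iff P^\sharp\in\mathfrak a. \tag{3.3}$$
Let $\mathcal Z\subset(\mathbb C\setminus\{0\})^d$ be the zero set of $\mathfrak a$. It contains $\mathbf 1=(1,\dots,1)$, since all elements of $\mathcal W$ have mean zero.

*Step 1: the map $\pi(z)=z^2$ permutes the irreducible components of $\mathcal Z$.* The map $\pi$ is finite, so it takes irreducible algebraic sets onto irreducible algebraic sets of the same dimension. If $P$ vanishes on $\pi(\mathcal Z)$, then $P(z^2)^n\in\mathfrak a$ for some $n$, by the Nullstellensatz. By (3.3), $P^n\in\mathfrak a$. Therefore $\mathcal Z\subset\pi(\mathcal Z)$.

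Assume, by downward induction, that the components of dimension greater than $n$ are permuted. A component $C$ of dimension $n$ lies in $\pi(C')$ for some component $C'$. If $\dim C'>n$, then $\pi(C')$ would be a component strictly containing $C$. So $\dim C'=n$ and $C=\pi(C')$. There are only finitely many components of dimension $n$, so they too are permuted.

*Step 2: $\mathbf 1$ is isolated in $\mathcal Z$.* Otherwise there are nonzero $\xi_n\to0$ in $\mathbb C^d$ with $e^{-i\xi_n}\in\mathcal Z$, the exponential being taken coordinatewise. Passing to a subsequence, choose $k_n\to\infty$ with $2^{k_n}\xi_n\to\xi\ne0$. The set $\mathcal Z$ is closed and, by Step 1, invariant under $\pi$. Hence $e^{-i2^{-l}\xi}\in\mathcal Z$ for all $l\ge0$.

The entire functions $t\mapsto h^i(t\xi)$, $i\ge1$, thus vanish at every $t=2^{-l}$, and so vanish identically. This means that $\sum_{k\cdot\xi=w}h^i_k=0$ for every $w\in\mathbb C$. Grouping these sums by $\operatorname{Re}w$ or by $\operatorname{Im}w$ shows that the filters vanish on $\mathbb R\operatorname{Re}\xi$ and on $\mathbb R\operatorname{Im}\xi$. This contradicts the hypothesis.

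So $\{\mathbf 1\}$ is a component, fixed by $\pi$. By Step 1, $\mathcal Z$ contains no other solution of $z^2=\mathbf 1$.

*Step 3: the choice of $\phi_*$.* Let $\mathfrak m=(z_1-1,\dots,z_d-1)$ and $\mathfrak m_2=(z_1^2-1,\dots,z_d^2-1)$. Take a polynomial that vanishes on $\mathcal Z\setminus\{\mathbf 1\}$ and equals $1$ at $\mathbf 1$. After multiplying it by the polynomial with conjugate coefficients, we may assume that its coefficients are real. By the Nullstellensatz, a power $P$ of it satisfies $P\mathfrak m^n\subset\mathfrak a$ for some $n$. By (3.3), $P^\sharp\mathfrak m_2^n\subset\mathfrak a$.

The only zero of $\mathfrak a+\mathfrak m_2^n$ is $\mathbf 1$, so this ideal contains $\mathfrak m^N$ for some $N\ge n$. Hence $\mathfrak b=(P,P^\sharp)$ satisfies $\mathfrak b\,\mathfrak m^N\subset\mathfrak a$. Since $P(\mathbf 1)=1$, the ideals $\mathfrak b$ and $\mathfrak m^N$ are comaximal, and
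$$\mathfrak b\cap\mathfrak m^N=\mathfrak b\,\mathfrak m^N\subset\mathfrak a. \tag{3.4}$$
Put $\phi_*=\phi[P]$.

*Step 4: the choice of $\gamma$.* Let $\gamma$ be a real finite combination of integer shifts of a tensor product B-spline of order $N+1$, chosen so that $\hat\gamma(\xi)\hat\phi_*(-\xi)=1+O(|\xi|^N)$. By the Strang–Fix conditions for $\gamma$, we have $\int G_{j,x}\,g=g(x)$ for every polynomial $g$ of degree less than $N$. In particular $\int G_{0,0}=1$.

With $E_x(z)=\sum_k\gamma(x-k)z^k$ we have
$$G_{1,x}-G_{0,x}=2^d\phi[T_x](2\cdot),\qquad T_x(z)=E_{2x}(z)P(z)-E_x(z^2)P^\sharp(z)\in\mathfrak b.$$
This function has vanishing moments of all orders less than $N$, and $\hat\phi(0)\ne0$. Thus $T_x\in\mathfrak m^N$, and (3.4) shows that $G_{1,x}-G_{0,x}\in\mathcal W$.

For $x\in[0,1)^d$ these real functions span a finite-dimensional space. They therefore lie in the real span of a finite set $\Xi\subset\bigcup_KX_K(\Psi)$. If $g=\psi(2^l\cdot-k/2^{K'})$, then $g_I\in X_K(\Psi)$ for all $I$ as soon as $K\ge\max(K',-l)$. This gives $K_0$. □

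Both the Jackson and the Bernstein inequality rest on a decomposition of a finite set $\Lambda\subset D$ into clusters. Represent a cube $Q$ by the point $z_Q=(x_Q,\ell(Q))\in\mathbb R^{d+1}$. For nonempty $F\subset\Lambda$ put
$$\delta(F)=\operatorname{diam}\{z_Q:Q\in F\}+\max_{Q\in F}\ell(Q),$$
and let $x_F$ be one of the points $x_Q$, $Q\in F$. Fix $M\ge2$, and call $F$ *isolated* if
$$|z_Q-z_{Q'}|\ge M\delta(F)\qquad\text{for all }Q\in F,\ Q'\in\Lambda\setminus F.$$

The set $\Lambda$ itself is isolated. Two isolated sets $F,F'$ are nested or disjoint, since otherwise $M\delta(F)\le\delta(F')$ and $M\delta(F')\le\delta(F)$. The *cluster* $F^\circ$ consists of those $Q$ for which $F$ is the smallest isolated set containing $Q$. The nonempty clusters partition $\Lambda$. For $\kappa\ge1$ let
$$\Gamma_\kappa(F)=\{I\in D:\ \ell(I)\le\delta(F),\ |z_I-z_Q|\le\kappa\,\ell(I)\text{ for some }Q\in F^\circ\}.$$
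The following count is related to the linear size of well-separated pair decompositions [4].

**Lemma 3.3.** *We have $\sum_F\#\Gamma_\kappa(F)\le C(d,M,\kappa)\,\#\Lambda$, where $F$ runs over the isolated sets.*

*Proof.* We count pairs $(F,I)$ with $I\in\Gamma_\kappa(F)$. Each nonempty cluster gives $O(1)$ pairs with $5\kappa\ell(I)\ge\delta(F)$. Consider the remaining pairs.

Among these, $I$ determines $F$. Indeed, suppose $I$ occurs with $F\ne F'$, with witnesses $Q\in F^\circ$ and $Q'\in F'^\circ$. By minimality we may assume that $Q'\notin F$. Then $M\delta(F)\le|z_Q-z_{Q'}|\le2\kappa\ell(I)<\delta(F)$, which is impossible.

Let $I\in D_j$ occur with witness $Q$, and put $t_j=\kappa2^{-j}$. The set $E=\{Q'\in\Lambda:|z_{Q'}-z_Q|\le t_j\}$ contains $Q$ and has $\delta(E)\le5t_j<\delta(F)$. So $E$ is not isolated, and there is a $Q'\in\Lambda$ with
$$t_j<|z_Q-z_{Q'}|\le(5M+1)t_j.$$

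Choose nested sets $\mathcal N_j\subset\mathcal N_{j+1}\subset\{z_Q:Q\in\Lambda\}$, with $\mathcal N_j$ maximal among the subsets whose points are more than $t_j/2$ apart. The points $z_Q$ and $z_{Q'}$ lie within $t_j/2$ of two distinct points of $\mathcal N_j$. For a suitable $n_0=n_0(M)$, these two cannot both belong to $\mathcal N_{j-n_0}$. So $z_I$ is within $O(2^{-j})$ of a point of $\mathcal N_j\setminus\mathcal N_{j-n_0}$. The number of remaining pairs is therefore at most a constant times
$$\sum_j\#(\mathcal N_j\setminus\mathcal N_{j-n_0})\le n_0\,\#\Lambda.\qquad\square$$

**Proposition 3.4.** *If $X$ transports mass, then there are continuous embeddings*
$$\mathcal Y^\alpha_q\subset\mathcal A^\alpha_q(L_1,X),\qquad \mathcal B^\alpha_q(L_p)\subset\mathcal A^\alpha_q(L_p,X)\quad(0<p<1).$$
*In particular, the Jackson inequality $\sigma_m(f,X)_{L_1}\lesssim m^{-\alpha}\|f\|_{\mathcal Y^\alpha_q}$ holds.*

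*Proof.* Put $\Phi=G_{0,0}$, so that $\Phi^Q=|Q|^{1-1/p}G_{j,x_Q}$ for $Q\in D_j$. By Proposition 2.3(iii), $f=\sum b_Q\Phi^Q$ with $\|b\|_{\tau,q}\lesssim\|\omega(f)\|_{\tau,q}$.

Let $p<1$. By (3.1), $G_{j,x_Q}-G_{j+k,x_Q}\in\Sigma_{Ck}(X)$. Hence
$$\sigma_{Ck}(\Phi^Q,X)_{L_p}\le2^{-kd(1/p-1)}\|\Phi\|_p.$$
Decompose $b$ as in (2.1) with respect to the unit vectors of $\ell_p$. The $p$-triangle inequality and Lemma 2.1 give the result.

Let $p=1$. The masses of the decomposition are the $b_Q$ themselves, so $\|b\|_{\mathcal H}\lesssim\|f\|_{\mathcal Y^\alpha_q}$ by (2.6). Decompose $b$ as in (2.1) with respect to $\Delta$. By Lemma 2.1, it suffices to prove that if $\beta=\operatorname{div}v$ and $\#\operatorname{supp}v\le m$, then
$$\sigma_{Ckm}\Big(\sum_Q\beta_Q\Phi^Q,X\Big)_{L_1}\lesssim2^{-\eta k}\|\beta\|_1,\qquad k\ge0, \tag{3.5}$$
where $\eta$ is the Hölder exponent of $\gamma$. The case $k=0$ is trivial.

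Let $\Lambda$ be the union of the supports of $\operatorname{div}\delta^J$, $J\in\operatorname{supp}v$, so that $\#\Lambda\le(1+2^d)m$. Form its clusters with $M=2$. If $I$ is in the support of $\operatorname{div}\delta^J$, then $|z_I-z_J|\le\ell(J)\le\ell(I)$. An isolated set containing one of $I,J$ therefore contains the other. So each of these supports lies in a single cluster, and
$$\sum_{Q\in F^\circ}\beta_Q=0\quad\text{for every isolated }F. \tag{3.6}$$

Define $j_F$ by $2^{-j_F}\le\delta(F)<2^{1-j_F}$. For $Q\in F^\circ\cap D_l$ we have $l\ge j_F$ and
$$\Phi^Q=G_{j_F-k,x_Q}+\sum_{j_F-k\le j<l}\big(G_{j+1,x_Q}-G_{j,x_Q}\big).$$
By (3.1), the sum involves only elements $g_I$, $g\in\Xi$, with $I$ an ancestor of $Q$. The ancestors with $\ell(I)\le\delta(F)$ belong to $\Gamma_1(F)$. On each of the $k$ coarser levels, the whole cluster has $O(1)$ ancestors. By Lemma 3.3, all these sums together involve $O(km)$ elements of $X$.

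By (3.6), the remainder for each cluster satisfies
$$\Big\|\sum_{Q\in F^\circ}\beta_QG_{j_F-k,x_Q}\Big\|_1\le\sum_{Q\in F^\circ}|\beta_Q|\,\|G_{j_F-k,x_Q}-G_{j_F-k,x_F}\|_1\lesssim2^{-\eta k}\sum_{Q\in F^\circ}|\beta_Q|.$$
Summing over $F$ proves (3.5). □

## 4. Approximation in $L_1$ with wave packets

We now prove the matching Bernstein inequality and identify the approximation classes. Under a local linear independence assumption, the Bernstein inequality for Besov spaces is known from [19, 3]. For $\mathcal Y^\alpha_q$ we must also keep track of where the mass cancels.

**Proposition 4.1.** *Let $K\ge0$, $0<p\le1$ and $S\in\Sigma_m(X_K(\Psi))$. Then $S=\sum b_Qa^Q$, with $O(m)$ atoms and $\|b\|_p\lesssim\|S\|_p$. If $p=1$ and the $\psi^i$ have mean zero, then the masses $\beta$ of this decomposition satisfy*
$$\sigma_{Ckm}(\beta,\Delta)_{\ell_1}\lesssim2^{-k}\|S\|_1,\qquad k\ge0. \tag{4.1}$$
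*In that case the Bernstein inequality $\|S\|_{\mathcal Y^\alpha_q}\lesssim m^\alpha\|S\|_1$ holds.*

*Proof.* Let $V_j$ be the span of $\{\phi_I:I\in D_j\}$. These spaces increase with $j$, and $\psi(2^j\cdot-k/2^K)\in V_{j+K+1}$. So we can write $S=\sum_{Q\in\Lambda}g^Q$, with $\#\Lambda\le m$ and
$$g^Q\in V_j\quad(Q\in D_j),\qquad \operatorname{supp}g^Q\subset B(x_Q,R\ell(Q)).$$
Here $R\ge2$ depends only on $\Psi$ and $K$.

The restriction of $V_0$ to a bounded set has finite dimension. Thus $\|v\|^p_{L_\infty(I)}\lesssim|I|^{-1}\int_I|v|^p$ for $v\in V_j$ and $I\in D_j$. Consequently there is an $\varepsilon\in(0,1)$ such that
$$\int_{B(x,t)}|v|^p\le\int_{B(x,2^{1-j})\setminus B(x,t)}|v|^p,\qquad v\in V_j,\quad t\le\varepsilon2^{-j}. \tag{4.2}$$
Put $M_1=4(R+2)/\varepsilon$, and form the clusters of $\Lambda$ with $M=(R+2)M_1$. Let $S^F=\sum_{Q\in F^\circ}g^Q$.

*Step 1: different clusters cannot cancel.* We claim that
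$$\sum_F\|S^F\|_p^p\le3\|S\|_p^p. \tag{4.3}$$
For an isolated set $F$, choose $j$ with $\varepsilon2^{-j-1}<(R+2)\delta(F)\le\varepsilon2^{-j}$, and put
$$B_F=B\big(x_F,(R+2)\delta(F)\big),\qquad B_F'=B(x_F,2^{1-j}),\qquad v^F=\sum_{Q\in\Lambda\setminus F}g^Q.$$
The radius of $B'_F$ is at most $M_1\delta(F)$. If $Q\notin F$ and the support of $g^Q$ meets $B_F'$, then $M\delta(F)\le R\ell(Q)+M_1\delta(F)$, and so $\ell(Q)\ge M_1\delta(F)\ge2^{-j}$. Thus $v^F$ agrees on $B_F'$ with an element of $V_j$. The terms $g^Q$ with $Q\in F$ are supported in $B_F$, so (4.2) gives
$$\int_{B_F}|v^F|^p\le\int_{B_F'\setminus B_F}|S|^p. \tag{4.4}$$

If $F$ and $E$ are disjoint isolated sets, then $|x_F-x_E|\ge M\max(\delta(F),\delta(E))$, so $B_F'\cap B_E'=\emptyset$. If $E\subsetneq F$, then $M\delta(E)\le\delta(F)$, so $B_E'\subset B_F$. The annuli $B_F'\setminus B_F$ are therefore pairwise disjoint.

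Call the maximal isolated proper subsets of $F$ its children, and let $\Omega_F$ be $B_F$ with the balls $B_E$ of its children removed. The sets $\Omega_F$ are also pairwise disjoint. We have $S^F=S-v^F$ on $\Omega_F$, and $S^F=v^E-v^F$ on $B_E$ for each child $E$. Hence
$$\|S^F\|_p^p\le\int_{\Omega_F}|S|^p+\int_{B_F}|v^F|^p+\sum_{E\text{ child of }F}\int_{B_E}|v^E|^p.$$
Summing over $F$ and using (4.4), we obtain (4.3).

*Step 2: decomposition of one cluster.* Let $F^\circ\ne\emptyset$. The function $w(x)=\min_{Q\in F^\circ}|(x,0)-z_Q|$ is positive and $1$-Lipschitz. The maximal dyadic cubes $W$ with $(R+2)\ell(W)\le\inf_Ww$ partition $\mathbb R^d$, and
$$R\,\ell(W)\le w\le(2R+8)\,\ell(W)\quad\text{on }W^*. \tag{4.5}$$
So the cubes $W^*$ have bounded overlap, and any two that meet have comparable sizes. Take a Whitney partition of unity $\{\chi^W\}$, with $\chi^W$ supported in the interior of $W^*$ and $|\partial^\nu\chi^W|\le C_\nu\ell(W)^{-|\nu|}$.

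If $Q\in F^\circ$ and the support of $g^Q$ meets $W^*$, then $w\le R\ell(Q)$ at a point of $W^*$. By (4.5), $\ell(W)\le\ell(Q)$. Hence, for $W\in D_j$, the function $S^F$ agrees on $W^*$ with an element of $V_j$. By finite dimensionality, $\chi^WS^F$ is an atom for $W$ times a coefficient of size $O(\|S^F\|_{L_p(W^*)})$.

If $\chi^WS^F\ne0$, then $\ell(W)\le\delta(F)$, and (4.5) gives $W\in\Gamma_\kappa(F)$ with $\kappa=2R+9$. Sum over $W$ and $F$, merging atoms that belong to the same cube. Lemma 3.3, bounded overlap and (4.3) prove the first assertion.

*Step 3: the masses.* Let $p=1$ and let the $\psi^i$ have mean zero. Then $\beta=\sum_F\beta^F$, where $\beta^F_W=\int\chi^WS^F$. We have
$$\sum_W\beta^F_W=\int S^F=0,\qquad \|\beta^F\|_1\lesssim\|S^F\|_1,$$
and $\beta^F=\operatorname{div}U\beta^F$ by (2.3).

If $(U\beta^F)_I\ne0$ and $\ell(I)\le\delta(F)$, then $I\in\Gamma_{\kappa+1}(F)$. On each level with $\ell(I)>\delta(F)$ there are $O(1)$ nonzero entries, and
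$$|(U\beta^F)_I|=\Big|\sum_W\beta^F_W\big(\theta_I(x_W)-\theta_I(x_F)\big)\Big|\lesssim\frac{\delta(F)}{\ell(I)}\|S^F\|_1.$$
For $k\ge1$, keep the entries with $\ell(I)\le2^k\delta(F)$. By Lemma 3.3 this keeps $O(km)$ entries in all. By (4.3), the discarded entries have $\ell_1$ norm $O(2^{-k}\|S\|_1)$. This proves (4.1), the case $k=0$ being immediate.

Finally, we have $\|b\|_{\tau,q}+\|\beta\|_{\mathcal H}\lesssim m^\alpha\|S\|_1$, so the Bernstein inequality follows from (2.6). □

We can now state the main result.

**Theorem 4.2.** *Let $\phi\in C^s(\mathbb R^d)$ be compactly supported and refinable with $\int\phi=1$, and let $\Psi$ be a finite set of wave packets as in (1.1). Let $0<\alpha<s/d$ and $0<q\le\infty$.*

(a) *Suppose that all $\psi^i$ have mean zero and that one of the following holds:*

- *the filters $h^1,\dots,h^L$ do not all vanish on a line through the origin, and $K\ge K_0$, where $K_0=K_0(\phi,\Psi)$ is given by Proposition 3.2;*
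- *$\Psi$ generates a framelet system with Hölder duals in the sense of (3.2), and $K\ge0$.*

*Then, with equivalent quasi-norms,*
$$\mathcal A^\alpha_q\big(L_1,X_K(\Psi)\big)=\mathcal Y^\alpha_q,\qquad \mathcal A^\alpha_q\big(L_p,X_K(\Psi)\big)=\mathcal B^\alpha_q(L_p)\quad(0<p<1).$$

(b) *If $h^1,\dots,h^L$ vanish on a common line through the origin, then $\mathcal A^\alpha_q(L_1,X_K(\Psi))\ne\mathcal Y^\alpha_q$ for every $K$.*

(c) *If some $\psi^i$ has nonzero mean, then $\mathcal A^\alpha_q(L_p,X_K(\Psi))=\mathcal B^\alpha_q(L_p)$ for all $K\ge1$ and $0<p\le1$.*

*Proof.* Let $f\in\mathcal A^\alpha_q(L_p,X_K(\Psi))$. Write $f=\sum S_n$ as in (2.1), and apply Proposition 4.1 to each $S_n$. This gives coefficients $b^{(n)}$ and, for $p=1$, masses $\beta^{(n)}$. Merging atoms with the same cube, we get $f=\sum b_Qa^Q$ with $b=\sum_n|b^{(n)}|$. Lemma 2.1 in $\ell_p$ gives $\|b\|_{\tau,q}\lesssim\|f\|_{\mathcal A^\alpha_q}$. So $f\in\mathcal B^\alpha_q(L_p)$ by Proposition 2.3(ii).

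If $p=1$ and the $\psi^i$ have mean zero, then (4.1) and Lemma 2.1 show that the masses $\beta=\sum_n\beta^{(n)}$ satisfy $\|\beta\|_{\mathcal H}\lesssim\|f\|_{\mathcal A^\alpha_q}$. By (2.6), $\|f\|_{\mathcal Y^\alpha_q}\lesssim\|f\|_{\mathcal A^\alpha_q}$.

The reverse inclusions in (a) follow from Proposition 3.4, since in both cases $X_K(\Psi)$ transports mass. For the reverse inclusion in (c), apply Proposition 2.3(iii) with $\Phi$ a multiple of $\psi^i(\cdot/2)$. Each $\Phi^Q$ is then a multiple of an element of $X_1(\Psi)$, and $b\mapsto\sum b_Q\Phi^Q$ is bounded from $\ell_p$ to $L_p$.

In case (b), the Fourier transform of every function in the closed span of $X_K(\Psi)$ in $L_1$ vanishes on the line. On the other hand, (2.6) shows that $\mathcal Y^\alpha_q$ contains every compactly supported $C^s$ function of mean zero. □

For $q=\infty$, part (a) says that $\sigma_m(f,X_K(\Psi))_{L_1}=O(m^{-\alpha})$ if and only if
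$$\#\{I:\omega_I(f)>\lambda\}+N(c(f),\lambda)\le C\lambda^{-1/(1+\alpha)},\qquad\lambda>0.$$

*Remark 4.3.* Applying the theorem to a sufficiently smooth orthonormal wavelet basis shows that $\mathcal Y^\alpha_q$ is a complete linear space. It depends neither on the choice of the $P_If$ nor on the choice of $s>d\alpha$.

The condition on the filters is automatic for nonzero wave packets when $d=1$. For $d>1$ it holds whenever one filter has an isolated zero at the origin, which is the property used in the proof of [3, Proposition 2.4]. The theorem does not cover the Haar system or the range $\alpha\ge s/d$, and our proof gives no explicit value of $K_0$.

There are two natural Besov candidates for the $L_1$ class of a wavelet basis. One consists of the functions of mean zero in $\mathcal B^\alpha_q(L_1)$. The other consists of the wavelet series whose $L_1$-normalized coefficients lie in $\ell_{\tau,q}$. The next result shows that $\mathcal Y^\alpha_q$ lies strictly between them.

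**Proposition 4.4.** *Let $\Phi\in C^s$ be compactly supported with $\int\Phi=1$, and let $g_n=2^{nd}\Phi(2^n\cdot)-\Phi$. Then, as $n\to\infty$,*
$$\|g_n\|_{\mathcal B^\alpha_q(L_1)}=O(1),\qquad \|g_n\|_{\mathcal Y^\alpha_q}\asymp n^\alpha.$$
*Moreover, let $\Psi$ generate an orthonormal wavelet basis with scaling function $\phi$. Then the quasi-norm of $\mathcal Y^\alpha_q$ is not equivalent to any quasi-norm that is monotone in the moduli of the wavelet coefficients.*

*Proof.* The function $g_n$ is a combination of two atoms with bounded coefficients, which gives the first bound. With $Q_j=[0,2^{-j})^d$, its masses are
$$\beta=\delta^{Q_n}-\delta^{Q_0}=\sum_{j=1}^n\operatorname{div}\delta^{Q_j}.$$
If $v$ has fewer than $n$ nonzero entries, it vanishes on some $D_j$ with $1\le j\le n$. The sum of $\operatorname{div}v$ over all levels $j,j+1,\dots$ is then $0$, while the same sum for $\beta$ is $1$. So $\sigma_{n-1}(\beta,\Delta)_{\ell_1}\ge1$ and $\sigma_n(\beta,\Delta)_{\ell_1}=0$. Hence $\|\beta\|_{\mathcal H}\asymp n^\alpha$, and (2.6) gives the second estimate.

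For the last assertion take $\Phi=G_{0,0}$, with $\gamma=\phi_*=\phi$. By (3.2), $g_1$ is a finite combination of wavelets of level $0$, and
$$g_n=\sum_{0\le j<n}2^{jd}g_1(2^j\cdot)$$
is the wavelet expansion of $g_n$, grouped by levels. For an integer $J\geq 1$, the function $f_n=\sum_{0\le l<n}2^{lJd}g_1(2^{lJ}\cdot)$ is obtained from $g_{nJ}$ by deleting coefficients.

Since $g_1$ is nonzero and compactly supported, $\omega_{I_0}(g_1)=c_0>0$ for some $I_0\in D_0$. On the cube $I=2^{-lJ}I_0$, the $l$-th summand of $f_n$ has $\omega_I=c_0$. By (2.5), the sum of the other summands has $\omega_I=O(2^{-Js})$. The functional $\omega_I^\rho$ is subadditive. So for a fixed large $J$ there are $n$ cubes with $\omega_I(f_n)\ge c_0/2$. Thus $\|f_n\|_{\mathcal Y^\alpha_q}\gtrsim n^{1+\alpha}$, whereas $\|g_{nJ}\|_{\mathcal Y^\alpha_q}\lesssim n^\alpha$. □

In [3], oversampled systems are found to have the same $L_p$ classes, $1<p<\infty$, as wavelet bases. We conclude by showing that in $L_1$ oversampling can improve on a basis. Let $d=1$, $\phi=\theta$ and $s=1$, and let
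$$\psi(x)=\theta(2x+1)-6\theta(2x)+10\theta(2x-1)-6\theta(2x-2)+\theta(2x-3)$$
be the piecewise linear wavelet of Chui and Wang [5]. It generates a Riesz basis of $L_2(\mathbb R)$, and its integer shifts span the orthogonal complement of $\overline{V_0}$ in $\overline{V_1}$. The dual wavelet $\tilde\psi$ is Lipschitz and decays exponentially.

**Corollary 4.5.** *For this $\psi$, for $0<\alpha<1$, $0<q\le\infty$ and all large $K$,*
$$\mathcal A^\alpha_q\big(L_1,X_0(\psi)\big)\subsetneq\mathcal A^\alpha_q\big(L_1,X_K(\psi)\big)=\mathcal Y^\alpha_q.$$

*Proof.* The equality is Theorem 4.2(a). Let $\tilde\theta\in\overline{V_0}$ be the dual of $\theta$. Its nodal values are $\tilde\theta(k)=\sqrt3(\sqrt3-2)^{|k|}$. Comparing the kernels of the orthogonal projections onto $\overline{V_1}$ and $\overline{V_0}$ at the origin gives
$$\sum_k\tilde\psi(-k)\psi(y-k)=2\tilde\theta(2y)-\tilde\theta(y).$$
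The right side is not compactly supported, so $\tilde\psi(-k)\ne0$ for infinitely many $k$.

Let $g_n=2^n\theta(2^n\cdot)-\theta$, and fix $A\in\mathbb N$. We claim that $\sigma_{An}(g_n,X_0(\psi))_{L_1}\ge1/2$ for all large $n$. Suppose instead that $S\in\Sigma_{An}(X_0(\psi))$ and $\|g_n-S\|_1\le1/2$, so that $\|S\|_1\le5/2$.

Let $J\ge2$ and $n\ge4J$. The annuli $\Omega_j=\{2^{-j-J}<|x|\le2^{-j+J}\}$ satisfy $\sum_j\int_{\Omega_j}|S|\le5J$. Fewer than $n/4$ levels carry more than $4A$ terms of $S$, and fewer than $n/4$ have $\int_{\Omega_j}|S|>20J/n$. Choose a level $j$ with $J\le j\le n-J$ that is of neither kind. Then $\mu=\int_{|x|\le2^{-j-J}}S\ge1/4$, and
$$\Big|\int S(x)\tilde\psi(2^jx-k)\,dx-\mu\,\tilde\psi(-k)\Big|\lesssim2^{-J}+\frac Jn+\sup_{|y|\ge2^J}|\tilde\psi(y-k)|.$$

Fix $4A+1$ integers $k$ with $\tilde\psi(-k)\ne0$. If first $J$ and then $n$ is large, the corresponding coefficients of $S$ on level $j$ are all nonzero. This contradicts the choice of $j$ and proves the claim.

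Since $A$ is arbitrary, $n^{-\alpha}\|g_n\|_{\mathcal A^\alpha_q(L_1,X_0(\psi))}\to\infty$. By Proposition 4.4, $\|g_n\|_{\mathcal Y^\alpha_q}\asymp n^\alpha$. Both classes are complete, so the open mapping theorem shows that the inclusion is strict. □
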